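# Weight Space Densities in Detailed Balance at Every Learning Rate: A Classification for the LMS Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the Fokker-Planck equation for least squares learning satisfies the potential conditions (detailed balance) at every learning rate. The data follow a signal plus white noise model, with any number of weights and outputs. The inputs need only finite fourth moments and a nonsingular correlation matrix. Under these conditions the equilibrium density is a product of a Gaussian and of Student-type factors in generalized singular values of the weight error.

Using the classification of isoparametric submanifolds, we list exactly which singular values occur. They come from seven classical families of matrices, several families of rank two, and four exceptional cases of dimensions 16, 27, 32 and 54. Each occurs for an LMS problem when the diffusion matrix is the covariance of the update. When it is the second moment, LMS yields only products of multivariate Student densities, and the rest of the list arises from quadratic costs that are not convex on every exemplar.

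## 1 Introduction: The Potential Conditions

Stochastic gradient descent on a quadratic cost moves the weight error $v=\omega-\omega_*\in\mathbb R^m$ according to

$$v(n+1)=v(n)+\mu H,\qquad H=-Gv(n)+\eta . \tag{1}$$

Here $\mu$ is the learning rate, the symmetric matrix $G$ is the Hessian for the current exemplar, and $\eta$ is the update at the optimum. Throughout, the pairs $(G,\eta)$ are i.i.d. with finite second moments, and

$$\langle G\rangle=R>0,\qquad \langle\eta\mid G\rangle=0,\qquad \langle\eta\eta^T\rangle=\sigma^2R,\quad\sigma>0 . \tag{2}$$

The main example is LMS with any number of outputs. The input is a matrix $X$, and the target is $X\omega_*+\epsilon$, with independent zero-mean noise of covariance $\sigma^2I$. Then $G=X^TX$ and $\eta=X^T\epsilon$.

Leen and Moody (1993) observed that stochastic learning in several dimensions usually violates detailed balance. They found one exception, the single-output filter with isotropic Gaussian inputs, whose equilibrium is a Student density. We ask for *all* the exceptions, and for the densities that they produce.[1]

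### 1.1 The Diffusion Approximation

The drift vector of (1) is $-Rv$. Two diffusion matrices are in use. The *raw* matrix $\langle HH^T\rangle$ comes from truncating the Kramers-Moyal expansion (Leen and Moody 1993). The *centered* matrix is the covariance of $H$ (Li, Tai and E 2017). Both have the form

$$B(v)=\sigma^2R+N(v),\qquad N(v)=\sum_a L_av\,(L_av)^T , \tag{3}$$

with finitely many symmetric matrices $L_a$. These are chosen so that $\sum_aL_a\otimes L_a$ equals $\langle G\otimes G\rangle$ in the raw case and $\langle (G-R)\otimes(G-R)\rangle$ in the centered case. We treat the two together, and define

$$T=\tfrac12\sum_a\left(L_a^2+(\operatorname{tr}L_a)L_a\right),\qquad Q(v)=\sum_a(v^TL_av)^2 . \tag{4}$$

The divergence of $B$ is $2Tv$. The *potential conditions* therefore say that

$$Z(v)=B(v)^{-1}(R+\mu T)\,v \tag{5}$$

is a gradient, $Z=\nabla\mathcal F$. In that case $P_s\propto e^{-2\mathcal F/\mu}$ carries no probability current.

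Since $Z$ is affine in $\mu$, the conditions hold either for every learning rate or for at most one. We classify the first alternative. Section 2 derives a necessary and sufficient criterion, section 3 constructs solutions, and section 4 shows that the resulting list of singular values is complete.

### 1.2 Systems of Singular Values

A *system of singular values* of rank $k$ on a Euclidean space $V$ consists of functions $\rho_1\ge\dots\ge\rho_k\ge0$, homogeneous of degree one, with three properties:

- $\Phi(z,v)=\prod_\alpha(z+\rho_\alpha(v)^2)$ is a polynomial in $(z,v)$, and $\sum_\alpha\rho_\alpha^2=|v|^2$.
- The *regular* points, where the $\rho_\alpha$ are distinct and nonzero, are dense.
- At regular points the gradients $e_\alpha=\nabla\rho_\alpha$ are orthonormal.

We call $(e_\alpha)$ the *frame* at $v$, and call the system *irreducible* if $\Phi$ is irreducible over $\mathbb R$. Differentiating $\sum\rho_\alpha^2=|v|^2$ gives $v=\sum\rho_\alpha e_\alpha$.

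For constants $c_\alpha$, the gradient of $\sum c_\alpha\rho_\alpha$ has constant length. Its integral curves are therefore straight lines, and along them $\rho_\beta$ grows at rate $c_\beta$. Hence $\rho_\beta(\sum t_\alpha e_\alpha)=t_\beta$ for $t$ near $\rho(v)$. At these points the unit vector $\nabla\rho_\beta$ has component one along $e_\beta$, so it equals $e_\beta$. This gives

$$\Phi\Big(z,\sum t_\alpha e_\alpha\Big)=\prod_\alpha(z+t_\alpha^2),\qquad \nabla\Phi\Big(z,\sum t_\alpha e_\alpha\Big)=\sum_\alpha2t_\alpha e_\alpha\prod_{\beta\ne\alpha}(z+t_\beta^2). \tag{6}$$

These are polynomial identities, so they hold for all $t$. Every regular point in the span of a frame thus has that same frame, up to signs and order.

We will use irreducibility through a *propagation rule*. Let $\Psi(z,v)$ be irreducible and monic in $z$. Suppose that a polynomial $p(z,v)$ vanishes at one root of $\Psi(\cdot,v)$ for all $v$ in an open set. Then the resultant vanishes identically, so $\Psi$ divides $p$, and $p$ vanishes at every root for every $v$.

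## 2 Equilibrium Densities under the Potential Conditions

Suppose that (5) is a gradient for every $\mu$. The matrix $M(v)=R^{-1}N(v)$ is self-adjoint and nonnegative for the inner product defined by $R$, and it is quadratic in $v$. Rescaling $v$, we find that

$$(z+M(v))^{-1}Cv\quad\text{is a gradient for all }z>0, \tag{7}$$

both for $C=I$ and for $C=R^{-1}T$.

### 2.1 Spectral Decomposition

Let $\Psi$ be the product of the distinct irreducible factors of $\det(z+M(v))$.[2] We work on a ball in the dense open cone where $\Psi$ has simple roots. There the distinct eigenvalues $\lambda_\alpha$ of $M$ are analytic, and so are the components $w_\alpha$ of $Cv$ in the eigenspaces. They are homogeneous of degrees two and one respectively.

Regard the $w_\alpha$ as one-forms. Then (7) reads

$$\sum_\alpha\left[\frac{dw_\alpha}{z+\lambda_\alpha}-\frac{d\lambda_\alpha\wedge w_\alpha}{(z+\lambda_\alpha)^2}\right]=0,$$

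so each numerator vanishes. Put $h_\alpha=v\cdot w_\alpha$. Euler's identity turns $dw_\alpha=0$ into $\nabla h_\alpha=2w_\alpha$. Contracting $d\lambda_\alpha\wedge w_\alpha=0$ with $v$ gives $\lambda_\alpha\nabla h_\alpha=h_\alpha\nabla\lambda_\alpha$. Unless $\lambda_\alpha\equiv0$, there is therefore a constant $c$ with

$$h_\alpha=c\lambda_\alpha,\qquad w_\alpha=\tfrac c2\nabla\lambda_\alpha . \tag{8}$$

By Lagrange interpolation, $w_\alpha$ is a rational function of $(\lambda_\alpha,v)$, the same for every $\alpha$, with denominator $\partial_z\Psi(-\lambda_\alpha,v)$. The propagation rule then shows that $c$ depends only on the irreducible factor to which $\lambda_\alpha$ belongs.

### 2.2 Splitting the Weight Space

Take $C=I$, and label by $i\ge1$ the factors whose constant $c_i$ is nonzero. The sum of the $\lambda_\alpha$ belonging to one factor is a coefficient of that factor, and hence a nonnegative quadratic form. By (8), the corresponding $w_\alpha$ sum to $\Pi_iv$, where $\Pi_i$ is a constant symmetric semidefinite matrix. The remainder $\Pi_0v=v-\sum_{i\ge1}\Pi_iv$ lies in the kernel of $N(v)$.

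Different eigenspaces are $R$-orthogonal, so $\Pi_iR\Pi_j+\Pi_jR\Pi_i=0$ for $i\ne j$. A semidefinite matrix that anticommutes with another matrix has zero product with it. Applied to the matrices $R^{1/2}\Pi_iR^{1/2}$, this gives $\Pi_iR\Pi_j=0$.

Summing over $j$ shows that $\Pi_iR=\Pi_iR\Pi_i$ is symmetric. Thus $\Pi_i$ commutes with $R$, and $\Pi_i\Pi_j=0$. The $\Pi_i$ are therefore the projections of an $R$-invariant orthogonal decomposition

$$\mathbb R^m=V_0\oplus V_1\oplus V_2\oplus\cdots,\qquad v=v_0+v_1+v_2+\cdots . \tag{9}$$

In particular $c_i>0$. For the $i$-th factor, define $\rho_\alpha^2=c_i\lambda_\alpha$ and $\Phi_i=\prod(z+\rho_\alpha^2)$. Then $\Phi_i$ is irreducible and $\sum\rho_\alpha^2=|v_i|^2$. The coefficients of $\Phi_i$ are polynomials that stay bounded when $v_i$ is fixed, so they depend only on $v_i$.

Next we show that $R$ is a scalar on $V_i$. Call a polynomial *separated* if it is a sum of polynomials, each depending on the component of $v$ in one eigenspace of $R$. Expanding (7) in $1/z$ gives $M^jv=\nabla F_j$, with $F_j$ homogeneous of degree $2j+2$.

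Since $R\nabla F_1=\frac14\nabla Q$, the Hessian of $F_1$ commutes with $R$, and so $F_1$ is separated. Self-adjointness of $M$ gives

$$(Rv)\cdot\nabla F_{j+1}=(\nabla F_1)^TR\,\nabla F_j .$$

In an eigenbasis of $R$, the operator on the left multiplies each nonconstant monomial by a positive number. By induction, every $F_j$ is separated.

On $V_i$, $F_j$ is a nonzero multiple of the power sum $\sum\rho_\alpha^{2j+2}$. It follows that $\prod(1+\rho_\alpha^2/z)$ is the product of its restrictions to the eigenspaces of $R$ in $V_i$. Being irreducible, $\Phi_i$ divides one of its own restrictions, and hence equals it. As $|v_i|^2$ is a coefficient of $\Phi_i$, there is only one such eigenspace, and $R=r_iI$ on $V_i$.

The $w_\alpha$ are now orthogonal in the ordinary sense. Therefore $|w_\alpha|^2=v\cdot w_\alpha=\rho_\alpha^2$, and the gradients $\nabla\rho_\alpha=w_\alpha/\rho_\alpha$ are orthonormal. This extends by continuity to all regular points. Each $V_i$ with $i\ge1$ thus carries an irreducible system of singular values.

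### 2.3 The Criterion and the Density

The frames of $v_1,v_2,\dots$ together form the *joint frame* of $v$. With $S_i=r_i/c_i$, we have shown that

$$N(v)\,v_0=0,\qquad N(v)\,e_\alpha=S_i\rho_\alpha^2\,e_\alpha\quad(e_\alpha\in V_i). \tag{10}$$

The first equation gives $v_0^TL_av=0$ for all $v$, so $L_aV_0=0$.

By (6), the second holds at $v=\sum t_\beta e_\beta$ for every $t$, with $t_\alpha^2$ in place of $\rho_\alpha^2$. Taking $v=e_\beta$ gives $\sum_a(e_\alpha^TL_ae_\beta)^2=0$ for $\alpha\ne\beta$. In particular the $L_a$ preserve each $V_i$ and commute with $R$. Equation (10) also determines $Q=v^TN(v)v$.

It remains to use $C=R^{-1}T$. Both $M$ and $C$ are now symmetric, and $CV_0=0$. The spectral components $w'_\alpha$ of $Cv$ therefore satisfy $v\cdot w_\alpha'=w_\alpha\cdot Cv$, where $w_\alpha$ still denotes the component of $v$. This vanishes unless $\alpha$ belongs to one of the factors $i\ge1$, and then so does its gradient $2w'_\alpha$. Within the $i$-th factor, (8) makes $w'_\alpha$ a fixed multiple of $w_\alpha$. Hence $T$ is a scalar on $V_i$.

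We have derived three necessary conditions:

**(a)** $L_aV_0=0$, and $R$ and $T$ act on each $V_i$, $i\ge1$, as scalars $r_i$ and $\tau_i$.

**(b)** $e_\alpha^TL_ae_\beta=0$ for any two distinct vectors of a joint frame.

**(c)** $Q(v)=\sum_{i\ge1}S_i\sum_\alpha\rho_\alpha(v_i)^4$, with $S_i>0$.

They are also sufficient, whether or not the systems are irreducible. Fix a joint frame and put $Y_\alpha=\sum_a(e_\alpha^TL_ae_\alpha)L_a$. At $v=v_0+\sum t_\beta e_\beta$, conditions (a) and (b) give

$$N(v)e_\alpha=t_\alpha\sum_\beta t_\beta Y_\alpha e_\beta,\qquad \tfrac14\nabla Q=\sum_{\alpha,\beta}t_\alpha^2t_\beta Y_\alpha e_\beta .$$

By (c) and (6), the last sum equals $\sum S_it_\alpha^3e_\alpha$. Comparing coefficients gives $Y_\alpha e_\beta=S_i\delta_{\alpha\beta}e_\alpha$, and (10) follows. Then (5) becomes

$$Z=\frac{v_0}{\sigma^2}+\sum_{i,\alpha}\frac{(r_i+\mu\tau_i)\,\rho_\alpha\nabla\rho_\alpha}{\sigma^2r_i+S_i\rho_\alpha^2},$$

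which is a gradient. Integrating it, we obtain our first result.

**Theorem 1.** *Assume (2), and use either diffusion matrix. The potential conditions hold for every $\mu$ if and only if there is an orthogonal decomposition (9), with an irreducible system of singular values on each $V_i$, $i\ge1$, that satisfies (a)–(c). The zero-current density is then*

$$P_s(v)=\frac1K\,e^{-|v_0|^2/\mu\sigma^2}\prod_{i\ge1}\prod_\alpha\left[1+\frac{S_i}{r_i\sigma^2}\,\rho_\alpha(v_i)^2\right]^{-\left(\frac{\tau_i}{S_i}+\frac{r_i}{\mu S_i}\right)} . \tag{11}$$

Since $\sum\rho_\alpha^2=|v_i|^2$, this density is normalizable for all sufficiently small $\mu$.

### 2.4 LMS with the Raw Diffusion Matrix

In the raw case $G$ lies in the span of the $L_a$, so $R>0$ forces $V_0=0$. Conditions (b) and (c) give

$$\langle(e_\alpha^TGe_\alpha)(e_\beta^TGe_\beta)\rangle=0\qquad(\alpha\ne\beta).$$

For LMS we have $G\ge0$. Each $G$ in the support must then annihilate all but at most one vector of each joint frame.

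Suppose that some $V_i$ had rank at least two. By analyticity, $G\nabla\rho_\alpha^2=0$ on an open set for one of its singular values. By propagation this holds for all of them, so $GV_i=0$. This is true of every $G$ in the support, which contradicts $R>0$. All ranks are therefore one, and (11) is a product of multivariate Student densities.

With a single output, $G=ss^T$ and $v^TTv=\Delta Q/12$. Thus $\tau_i=(2+\dim V_i)S_i/3$. One block with $S=3r^2$ gives the density of Leen and Moody.

## 3 Exactly Solvable Models

We now construct systems of singular values on a space $V$, together with matrices $L_a$ for which (b) and (c) hold and $T$ is a scalar. In every case the identity is a combination $I=\sum\gamma_aL_a$.

Such matrices always come from a learning problem. In the centered case, let $\xi_a$ be independent random signs, choose $r$ large, and run LMS on the finite set of inputs

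$$X=\Big(rI+\sum\xi_aL_a\Big)^{1/2}.$$

In the raw case, take $G=\sum\xi_aL_a$, where $\xi$ has mean $r\gamma$ and covariance $I-r^2\gamma\gamma^T$, with $0<r<1/|\gamma|$. Take $\eta$ independent of $G$, with mean zero and covariance $\sigma^2rI$.

### 3.1 Matrices

Let $V$ be one of the following seven families:

- rectangular matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ (these include vectors);
- real or complex antisymmetric matrices;
- complex symmetric matrices;
- quaternionic anti-Hermitian matrices.

The inner product is $\operatorname{Re}\operatorname{tr}u^*v$, and the $\rho_\alpha$ are the ordinary singular values that are not identically zero. For antisymmetric matrices we halve the inner product and count each double singular value once.

The term of the singular value decomposition belonging to $\rho_\alpha$ has the form $v\,p(v^*v)$ for a real polynomial $p$. It therefore lies in $V$, and it equals $\rho_\alpha e_\alpha$.

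Let $h_a$ be an orthonormal basis of the Hermitian matrices, and define $L_a$ by the bilinear form $\operatorname{Re}\operatorname{tr}(u^*h_av)$. Condition (b) holds because $e_\beta e_\alpha^*=0$. Condition (c) holds because $Q=\operatorname{tr}\,(vv^*)^2$. The natural group of unitary changes of basis acts irreducibly on $V$ and preserves $\sum L_a\otimes L_a$, so the symmetric matrix $T$ is a scalar.

As an example, consider a linear layer with $d$ outputs and $p$ zero-mean Gaussian inputs of covariance $rI$. The weight error $v$ is a $d\times p$ matrix, and the centered diffusion has $L_av=\sqrt2\,r\,vh_a$. Thus $S=2r^2$ and $\tau=r^2(d+\frac{p+1}2)$, and (11) is the matrix Student density

$$P_s(v)=\frac1K\det\left[I+\frac{2r}{\sigma^2}vv^T\right]^{-\left(\frac{p+1+2d}4+\frac1{2r\mu}\right)} . \tag{12}$$

### 3.2 Models of Rank Two

A system of rank two is determined by its discriminant $\delta=(\rho_1^2-\rho_2^2)^2$. It has a *twin*, with singular values $(\rho_1\pm\rho_2)/\sqrt2$, frames $(e_1\pm e_2)/\sqrt2$, and discriminant $|v|^4-\delta=4\rho_1^2\rho_2^2$.

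Suppose that $\delta=\sum_j(v^TA_jv)^2$ with symmetric traceless $A_j$, and that $\Delta\delta$ is a multiple of $|v|^2$. Take the $L_a$ to be $I$ and the $A_j$.

By (6), each form $v^TA_jv$ vanishes at $e_1\pm e_2$, which gives (b). Next, $Q=|v|^4+\delta=2(\rho_1^4+\rho_2^4)$, which is (c). Finally $\Delta\delta=8v^T(\sum A_j^2)v$, so $T$ is a scalar. This construction applies to three families.

- *Two equal blocks.* Here $v=(x,y)\in\mathbb R^p\oplus\mathbb R^p$ with $p\ge2$, the singular values are $\big||x|\pm|y|\big|/\sqrt2$, and $\delta=\sum_{i,j}(2x_iy_j)^2$.

- *Clifford systems* (Ferus, Karcher and Münzner 1981). Let $\Gamma_0,\dots,\Gamma_l$ be anticommuting symmetric involutions of $V$, where $\dim V=2(l+l'+1)$ and $l,l'\ge1$. Put
$$\delta=\sum_j(v^T\Gamma_jv)^2 . \tag{13}$$
The matrix $\Gamma=\delta^{-1/2}\sum(v^T\Gamma_jv)\Gamma_j$ is an involution, and differentiation gives $\rho_{1,2}\nabla\rho_{1,2}=\frac12(I\pm\Gamma)v$. The two gradients are thus orthonormal.

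- *The twins of real or complex $2\times p$ matrices, and of real or complex antisymmetric $5\times5$ matrices.* The discriminant of the twin is four times the sum of squared moduli of the $2\times2$ minors, or of the $4\times4$ Pfaffians. The real and imaginary parts of these are traceless quadratic forms. Invariance under an irreducible group makes $\Delta\delta$ a multiple of $|v|^2$.

### 3.3 Exceptional Models

Let $\mathfrak k\oplus V$ be the Cartan decomposition for one of the two exceptional Hermitian symmetric spaces, EIII or EVII. Their dimensions are 32 and 54, and their ranks are 2 and 3. Let $J$ be the complex structure.

Every $v\in V$ lies in a maximal abelian subspace. That subspace has an orthonormal basis $e_\alpha$ such that the pairs $e_\alpha,Je_\alpha$ generate commuting, orthogonal, mutually conjugate copies of $\mathfrak{sl}_2(\mathbb R)$. The Weyl group consists of the signed permutations of the $e_\alpha$ (Helgason 1978, Loos 1977).[3]

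By Chevalley's restriction theorem, $\prod(z+t_\alpha^2)$ extends to an invariant polynomial on $V$. The isotropy orbits meet the abelian subspaces orthogonally, so this defines a system with frames $(e_\alpha)$.

Put $L_a=J\operatorname{ad}k_a$, where $k_a$ is an orthonormal basis of $\mathfrak k$. Up to sign, the numbers $u^TL_av$ are the coordinates of $[Ju,v]$. Hence (b) follows from $[Je_\alpha,e_\beta]=0$, and (c) follows from $[Jv,v]=\sum t_\alpha^2[Je_\alpha,e_\alpha]$. The center of $\mathfrak k$ supplies the identity. The isotropy representation is irreducible, so $T$ is a scalar.

The two spaces have real forms $Sp(2,2)/Sp(2)\times Sp(2)$ and $SU^*(8)/Sp(4)$ (Leung 1979). These are totally real, totally geodesic subspaces of dimensions 16 and 27, and they have the same ranks 2 and 3. Their tangent spaces are therefore unions of spans of frames. Restricting the singular values and the bilinear forms $L_a$ preserves (b) and (c), and $T$ is again a scalar by irreducibility. This gives four exceptional models in all.

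## 4 Completeness of the List

Let $V$ be one of the blocks in Theorem 1. A system of rank one is just $\rho=|v|$, so assume $k\ge2$.

### 4.1 Geometry of the Level Sets

Let $\mathcal L$ be a connected component of the level set of $(\rho_1,\dots,\rho_k)$ through a regular point. It is a compact submanifold with normal frame $(e_\alpha)$. By (6), the Hessians $\nabla^2\rho_\alpha$ annihilate the normal space, so the frame is parallel in the normal bundle. Up to sign the Hessians are the shape operators, and they commute by the Ricci equation.

Call the linear forms $t_\alpha$ and $t_\alpha\pm t_\beta$ ($\alpha<\beta$) the *walls*. If no wall vanishes at $t$, then (6) gives a smooth left inverse for the map $v\mapsto\sum t_\alpha e_\alpha(v)$ on $\mathcal L$. Its differential $\sum t_\alpha\nabla^2\rho_\alpha$ is therefore nonsingular on the tangent space.

On a common tangent eigenvector, this differential acts by a linear function of $t$. That function equals one at $t=\rho$ and can vanish only where a wall does. It must be

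$$\ell(t)/\ell(\rho) \tag{14}$$

for a single wall $\ell$. Let $m_\ell$ be the dimension of the corresponding eigenspace. By continuity it is locally constant on the regular set.

Thus $\mathcal L$ has flat normal bundle and constant principal curvatures along parallel normal fields. That is, $\mathcal L$ is *isoparametric* (Terng 1985).[4] Its focal hyperplanes are given by the walls with $m_\ell>0$.

Condition (a) constrains the multiplicities. From (14),

$$\Delta\sum\rho_\alpha^4=12|v|^2+4\sum_\ell m_\ell\,\frac{\ell(\rho_1^3,\dots,\rho_k^3)}{\ell(\rho)} .$$

The coefficient of $\rho_\alpha\rho_\beta$ on the right is $4(m_{t_\alpha-t_\beta}-m_{t_\alpha+t_\beta})$. On the other hand, (4) gives, on $V$,

$$\Delta Q=8\,v^T\Big(\sum L_a^2\Big)v+4\sum(\operatorname{tr}_VL_a)\,v^TL_av .$$

Since $T$ is a scalar on $V$, the restriction of $\sum L_a^2$ is a combination of $I$ and the $L_a$. By (b), $\Delta Q$ has no cross terms on the span of a frame. Therefore[5]

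$$m_{t_\alpha-t_\beta}=m_{t_\alpha+t_\beta}. \tag{15}$$

Join $\alpha$ to $\beta$ when this multiplicity is positive. We claim that the resulting graph is connected. Otherwise let $f=\frac12\sum\rho_\alpha^2$, summed over one component. By (14), the Hessian $\Pi$ of $f$ has only the eigenvalues 0 and 1, so it is a projection.

The derivative of a projection vanishes on two vectors from its range, and on two vectors from its kernel. Here that derivative is a symmetric trilinear form. Among any three vectors drawn from the range and the kernel, two come from the same space, so the form vanishes and $\Pi$ is locally constant. But $\Pi\nabla\rho_\alpha^2$ then vanishes for some $\alpha$ and not for others, contrary to the propagation rule.

The focal hyperplanes of an isoparametric submanifold are the mirrors of a finite reflection group (Terng 1985). By (15) and connectedness, they include every $t_\alpha\pm t_\beta$, and either all or none of the $t_\alpha$. The group is thus of type $\mathsf B_k$ or $\mathsf D_k$. The mirrors meet only at the origin, so no nonzero normal vector has zero shape operator. Hence $\mathcal L$ lies in no affine hyperplane.

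### 4.2 Rank Three and Higher

For $k\ge3$ these reflection groups are irreducible. Consider a compact connected isoparametric submanifold of codimension at least three, with irreducible reflection group and lying in no hyperplane. Thorbergsson (1991) proved that it is a principal orbit of the isotropy representation of an irreducible symmetric space. The normal spaces are the maximal abelian subspaces, and the reflection group is the Weyl group.

In Cartan's list (Helgason 1978), the noncompact spaces whose Weyl group is $\mathsf B_k$ or $\mathsf D_k$, with $k\ge3$, belong to the following groups.

| Group | Isotropy representation |
|---|---|
| $SO(p,q)$, $SU(p,q)$, $Sp(p,q)$ | rectangular matrices |
| $SO(p,\mathbb C)$, $SO^*(2p)$ | real, complex antisymmetric matrices |
| $Sp(p,\mathbb R)$ | complex symmetric matrices |
| $Sp(p,\mathbb C)$ | quaternionic anti-Hermitian matrices |
| $SU^*(8)$, of type $\mathsf A_3=\mathsf D_3$ | exceptional, dimension 27 |
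| $E_{7(-25)}$ | exceptional, dimension 54 |

The mirrors determine the frame up to signs and order, except for $\mathsf D_4$. That type occurs only for $SO(4,4)$ and $SO(8,\mathbb C)$, where triality permutes the three possible frames isometrically.

Equation (6) now fixes $\Phi$ on the normal spaces of $\mathcal L$, which cover an open set. Hence the system is one of those in sections 3.1 and 3.3.

### 4.3 Rank Two

For $k=2$, $\mathcal L$ is a hypersurface of a sphere with two or four distinct constant principal curvatures. With two, it is a product of spheres by Cartan's theorem (see Cecil and Ryan 2015). They have equal dimensions by (15), and we obtain the model with two equal blocks.

With four, we use the classification begun by Cecil, Chi and Jensen (2007) and completed by Chi (2020). It states that $\mathcal L$ is either a level set of (13) on the sphere, or an orbit of real or complex antisymmetric $5\times5$ matrices. The four mirrors form two perpendicular pairs, and the frame lies along one pair. Our system is therefore a Clifford or $5\times5$ system, or the twin of one. It remains to decide which Clifford twins can satisfy (b) and (c).

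Suppose that one does, and put $q(v)=(v^TL_av)_a$. Let $\Gamma$ be any unit combination of the $\Gamma_j$, with eigenspaces $E_\pm$ of dimension $l+l'+1$. For a unit vector $y\in E_-$, let $U(y)$ be the subspace of $E_+$ orthogonal to all the $\Gamma_jy$. These subspaces have dimension $l'+1$, and by symmetry they cover $E_+$.

If $x\in U(y)$ is a unit vector, then $(x,y)$ is a Clifford frame, and $(x\pm y)/\sqrt2$ is a frame of the twin. Conditions (b) and (c) give

$$q(x)=q(y),\qquad |q(x)|^2=S/2 . \tag{16}$$

By Cauchy-Schwarz, the unit vectors $x'\in E_+$ with $q(x')=q(x)$ are the maximizers of the quadratic form $q(x)\cdot q(x')$. So each fiber of $q$ is the unit sphere of a subspace,[6] and by (16) this subspace contains some $U(y)$. Distinct fibers are disjoint. There are two cases.

*Case 1: for some $\Gamma$, $q$ is not constant on the unit sphere of $E_+$.* Then $2(l'+1)\le l+l'+1$, so $l'<l$. The only Clifford systems with $l'<l$ are

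$$(l,l')=(2,1),\ (4,3),\ (5,2),\ (6,1),\ (8,7),\ (9,6),$$

where $(4,3)$ and $(8,7)$ each have a definite and an indefinite version (Ferus *et al.* 1981).

For $(8,7)$ the dimension bound is an equality, so each $U(y)$ spans a whole fiber. Any two of them then coincide or are complementary, and the same is true of their orthogonal complements in $E_+$. In octonion coordinates $E_\pm=\mathbb O^2$, and these complements are

$$\{(uy_1,uy_2):u\in\mathbb O\}\qquad\text{or}\qquad\{(uy_1,\bar uy_2):u\in\mathbb O\}$$

in the two versions. In the first, the choices $y\propto(1,j)$ and $y\propto(i,ij)$ give subspaces that share $(i,ij)$. They differ because $u(ij)\ne(ui)j$ for some $u$. In the second, $y\propto(1,1)$ and $y\propto(i,\bar i)$ give subspaces that share $(i,\bar i)$. They differ because $\overline{ui}\ne\bar u\,\bar i$ for some $u$. This excludes $(8,7)$ from Case 1.

*Case 2: for every $\Gamma$, $q$ is constant on the unit sphere of $E_+$.* By (16) it has the same value on the unit sphere of $E_-$. That value must be $(\operatorname{tr}_VL_a/\dim V)_a$. The quadratic forms of the traceless parts $L_a'$ therefore vanish on every $E_\pm$.

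On the span of a frame of the twin, $v^TL_a'v$ is then a multiple of $t_1^2-t_2^2$. Comparing coefficients in (c) gives

$$\frac2S\sum_a(v^TL'_av)^2=(t_1^2-t_2^2)^2=|v|^4-\sum_j(v^T\Gamma_jv)^2 .$$

Ge and Tang (2023) proved that the last polynomial is a sum of squares of quadratic forms only if $l\le2$, or if $(l,l')$ is $(3,4)$, indefinite $(4,3)$, $(5,2)$ or $(6,1)$.

We now identify the twins that survive in either case. Note that in a Clifford system the walls $t_1\pm t_2$ have multiplicity $l$, while in its twin they have multiplicity $l'$. The congruences of level sets used below are from Ferus *et al.* (1981).

- For $l=1,2$ the $\Gamma_j$ are Pauli matrices acting on real or complex $2\times p$ matrices. These twins appear in section 3.2.

- The level sets for indefinite $(4,3)$, $(5,2)$ and $(6,1)$ are congruent to those for $(3,4)$, $(2,5)$ and $(1,6)$. The multiplicities are exchanged, so all of these twins are again Clifford systems.

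- The level sets for $(9,6)$ are the orbits of EIII. In the model of section 3.3, the roots $t_1\pm t_2$ have multiplicity 6. That model is therefore the twin.

- The level sets for definite $(4,3)$ are the orbits of $Sp(2,2)/Sp(2)\times Sp(2)$. In the model of section 3.3, the root spaces of $t_1\pm t_2$ together form a totally real subspace of the corresponding 12-dimensional $J$-invariant space for EIII. Each has dimension at most 3, so this model is also the twin.

This completes the classification.

**Theorem 2.** *Assume (2), use either diffusion matrix, and suppose that the potential conditions hold for every $\mu$. Up to isometry, each system of singular values in (11) is one of the following:*

1. *one of the seven matrix families of section 3.1;*
2. *two equal blocks, or a Clifford system;*
3. *the twin of the real or complex $2\times p$ matrices, or of the real or complex antisymmetric $5\times5$ matrices;*
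4. *one of four exceptional systems, of dimensions 16 and 32 (rank two) and 27 and 54 (rank three).*

*Conversely, every system on this list gives the equilibrium (11) of an LMS problem with finitely many inputs and centered diffusion. It also gives the equilibrium of a problem (1)–(2) with raw diffusion, where $G$ need not be semidefinite.*

The families overlap, and a few small members are reducible.

## 5 Discussion

The Student density of the isotropic filter is the rank-one member of a rigid family. Detailed balance at every learning rate forces the weight error to have a singular value decomposition, and the effective potential to be a sum over the singular values. Symmetry does not account for all the solutions. For infinitely many Clifford systems, the joint level sets of the singular values are not orbits of any group of rotations (Ferus *et al.* 1981).

The choice of diffusion matrix matters more than its size suggests. The raw and centered matrices differ only by the outer product of the drift with itself. For LMS, that term eliminates every irreducible system of rank above one.

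Our results concern the diffusion approximation, and say nothing about reversibility of the discrete chain (1). They use the proportionality of the noise covariance to $R$ in (2). We have not classified problems that satisfy the potential conditions at one isolated learning rate.

## Footnotes

[1] Kunin *et al.* (2021) and Gross, Raulf and Räth (2023) analyze detailed balance for linear regression with the diffusion matrix held constant. Ziyin, Li and Ueda (2023) keep the weight dependence and solve particular models, including one-dimensional regression. The closest classification that we know is that of Bakry, Orevkov and Zani (2013). They treat reversible diffusions in two dimensions that have a basis of polynomial eigenfunctions, a requirement that excludes power-law tails.

[2] Bakry *et al.* (2013) also build reversible densities from the irreducible factors of the determinant of the diffusion matrix.

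[3] The decompositions in sections 3.1 and 3.3 are instances of the spectral theorem for Jordan triple systems (Loos 1977).

[4] In rank two this step is close to Tkachev's (2010) classification of quartic solutions of the eikonal equation.

[5] Equation (15) excludes Hermitian matrices of size at least three, for which only the walls $t_\alpha-t_\beta$ occur when $t$ lists the eigenvalues. Reversible diffusions with Student-type equilibria do exist on Hermitian matrices (Assiotis 2020), but their drift has an additional trace term.

[6] That the fibers of a quadratic map between spheres are great spheres is known; see Yiu (1986).

## References

T. Assiotis (2020), Hua-Pickrell diffusions and Feller processes on the boundary of the graph of spectra. *Ann. Inst. H. Poincaré Probab. Statist.*, 56.

D. Bakry, S. Orevkov and M. Zani (2013), Orthogonal polynomials and diffusion operators. arXiv:1309.5632.

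T.E. Cecil, Q.-S. Chi and G.R. Jensen (2007), Isoparametric hypersurfaces with four principal curvatures. *Ann. of Math.*, 166, 1–76.

T.E. Cecil and P.J. Ryan (2015), *Geometry of Hypersurfaces.* Springer, New York.

Q.-S. Chi (2020), Isoparametric hypersurfaces with four principal curvatures, IV. *J. Differential Geom.*, 115, 225–301.

D. Ferus, H. Karcher and H.F. Münzner (1981), Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 177, 479–502.

J. Ge and Z. Tang (2023), Isoparametric polynomials and sums of squares. *Int. Math. Res. Not.*

M. Gross, A.P. Raulf and C. Räth (2023), Weight fluctuations in (deep) linear neural networks and a derivation of the inverse-variance flatness relation. arXiv:2311.14120.

S. Helgason (1978), *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, New York.

D. Kunin, J. Sagastuy-Brena, L. Gillespie, E. Margalit, H. Tanaka, S. Ganguli and D.L.K. Yamins (2021), The limiting dynamics of SGD: modified loss, phase space oscillations, and anomalous diffusion. arXiv:2107.09133.

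T.K. Leen and J.E. Moody (1993), Weight space probability densities in stochastic learning: I. Dynamics and equilibria. *Advances in Neural Information Processing Systems 5.*

D.S.P. Leung (1979), Reflective submanifolds IV: Classification of real forms of Hermitian symmetric spaces. *J. Differential Geom.*, 14, 179–185.

Q. Li, C. Tai and W. E (2017), Stochastic modified equations and adaptive stochastic gradient algorithms. *International Conference on Machine Learning.*

O. Loos (1977), *Bounded Symmetric Domains and Jordan Pairs.* Lecture notes, University of California, Irvine.

C.-L. Terng (1985), Isoparametric submanifolds and their Coxeter groups. *J. Differential Geom.*, 21, 79–107.

G. Thorbergsson (1991), Isoparametric foliations and their buildings. *Ann. of Math.*, 133, 429–446.

V.G. Tkachev (2010), Non-isoparametric solutions of the eikonal equation. Preprint.

P. Yiu (1986), Quadratic forms between spheres and the non-existence of sums of squares formulae. *Math. Proc. Cambridge Philos. Soc.*, 100, 493–504.

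L. Ziyin, H. Li and M. Ueda (2023), Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671.
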